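# A short proof of asymptotic normality for monotone function estimation in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang (2018) stated a pointwise central limit theorem for a monotone kernel estimator of the nonparametric component of a partially linear model. We give a short, self-contained proof. It covers both of their regimes of nonrandom bandwidths, at interior points where the function has a positive derivative. The setting is theirs: independent and identically distributed data, a smooth strictly increasing function, and kernel weights of order $1/(nh_r)$. We correct some misprints in the hypotheses and assume a positive design density with a Lipschitz derivative, a point on which they are silent. The proof uses the quantile switching relation, an elementary inequality for the integrated kernel, and pointwise second moments. It needs neither a uniform convergence rate nor an expansion of the inversion operator.

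*AMS 2000 subject classifications:* Primary 62G05; secondary 62G20.

*Keywords and phrases:* Asymptotic normality, Kernel estimation, Monotone rearrangement, Partially linear models, Switching relation.

## 1. INTRODUCTION

Subject knowledge often gives the direction of an effect but not its form. Earnings should rise with work experience, for instance, and the expression of one gene may increase nonlinearly with that of another. Zhang and Wang [14] treated both examples with the partially linear model
$$Y=\boldsymbol X^T\boldsymbol\beta+g(T)+\epsilon, \tag{1}$$
where $\boldsymbol\beta\in\mathbb R^p$ and $g:[0,1]\to\mathbb R$ is strictly increasing. They first estimate $\boldsymbol\beta$ and $g$ by kernel smoothing, as in [10, 12]. They then apply the smoothed rearrangement of Dette, Neumeyer and Pilz [5]. Their main result, Theorem 3.2 of [14], is the asymptotic normality of the resulting estimator $\hat g_I(t)$.

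The closest earlier proofs are those of [5] and [14], and the second follows the first. An estimator of $g^{-1}$ is linearized by means of a uniform convergence rate for the preliminary estimator. The limit is then transferred to $\hat g_I$ through a second-order expansion of the inversion operator, whose remainder involves the first two derivatives of the random inverse. In [14] this last step invokes $h_r^4/h_d^3\to0$ and $\log n/(nh_rh_d^3)\to0$ for the two bandwidths. These do not follow from the bandwidth conditions of the theorem: take $h_r=n^{-1/5}$ and $h_d=n^{-1/3}$.

Several other analyses of rearrangements are available. For the smoothed version, [9] gives uniform rates and [2] treats once differentiable functions. Luo and Wu [8] obtain confidence bands for a bias-corrected estimator when $h_d=o(h_r)$ and a uniform rate of the preliminary estimator is $o(h_d)$. The unsmoothed version has been studied by Hadamard differentiability [3], by weak convergence of a localized process [1], and by uniform linearization [13]. Flat functions are considered in [4].

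In this paper we prove the two theorems of [14] under the assumptions of Appendix A.1, for the bandwidth regimes of Section 2.2. There are two ideas.

First, $\hat g_I(t)$ is a quantile of a random distribution function $\hat F$, so that $\hat g_I(t)\le y$ exactly when $\hat F(y)\ge t$. It therefore suffices to study $\hat F$ at a nonrandom point, and nothing has to be inverted. This device is classical for sample quantiles [6, 11] and for isotonic estimators [7].

Second, the Taylor remainder of the integrated kernel obeys a quadratic bound that holds for increments of every size and decays away from the kernel's support. Thus we never need to know that the preliminary estimator is uniformly close to $g$. Its pointwise second moments are enough.

The linear term that we arrive at is the one in [5, 14], and our treatment of $\hat{\boldsymbol\beta}$ is a short form of the argument in [10, 12]. We quote no lemma from these papers. The only limit theorems used are the law of large numbers and Lindeberg's theorem.

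Section 2 describes the estimator and the bandwidths. Section 3 states the results, and Section 4 discusses them. The assumptions and all proofs are in Appendix A.

## 2. ESTIMATION PROCEDURE

### 2.1 Estimation method

Let $(\boldsymbol X_i,T_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1). Write $f$ for the density of $T$, and abbreviate the bandwidths as $h=h_r$ and $b=h_d$. Put
$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK_r\Big(\frac{x-T_i}h\Big),\qquad \omega_i(x)=\frac{K_r((x-T_i)/h)}{nh\hat f(x)},$$
with $0/0=0$. Let $V$ be the matrix with entries $V_{ij}=\omega_j(T_i)$. Let $\mathbf X$ be the matrix with rows $\boldsymbol X_i^T$, and $\mathbf Y$ the vector of responses. With $\tilde{\mathbf X}=\mathbf X-V\mathbf X$ and $\tilde{\mathbf Y}=\mathbf Y-V\mathbf Y$, the preliminary estimators are
$$\hat{\boldsymbol\beta}=(\tilde{\mathbf X}^T\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^T\tilde{\mathbf Y},\qquad \hat g(x)=\sum_{i=1}^n\omega_i(x)(Y_i-\boldsymbol X_i^T\hat{\boldsymbol\beta}).$$

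Let $H(u)=\int_{-\infty}^uK_d$ and $x_k=k/N$, and define the continuous distribution functions
$$\hat F(y)=\frac1N\sum_{k=1}^NH\Big(\frac{y-\hat g(x_k)}b\Big),\qquad F(y)=\frac1N\sum_{k=1}^NH\Big(\frac{y-g(x_k)}b\Big).$$
These are the functions $\hat g_I^{-1}$ and $g_N^{-1}$ of [14]. For $0<t<1$, the monotone estimator and its noiseless counterpart are
$$\hat g_I(t)=\inf\{y:\hat F(y)\ge t\},\qquad g_N(t)=\inf\{y:F(y)\ge t\}.$$
Consequently
$$F(g_N(t))=t,\qquad\text{and}\qquad \hat g_I(t)\le y\iff \hat F(y)\ge t. \tag{2}$$

### 2.2 Bandwidth conditions

The bandwidths are nonrandom and fall under one of two regimes:

**(I)** $h/b\to a\in[0,\infty)$, $\;nb^7\to0$ and $(\log n)^2/(nh^2b)\to0$;

**(II)** $h/b\to\infty$ and $(\log n)^2/(nhb^2)\to0$.

As in [14], we also assume $nh^5=O(1)$. The further requirement $nh^9/b^2\to0$ made there in regime (II) is automatic, because $nh^9/b^2=(nh^5)^2/(nhb^2)$.

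To handle the regimes together, set $\ell=b$ in (I) and $\ell=h$ in (II), and let $\delta=(n\ell)^{-1/2}$. In both regimes $h+b=O(\ell)$, $n\ell^7\to0$, $nh^2\to\infty$ and $nb^2\to\infty$. Moreover,
$$h^2+\delta=O\big((nh)^{-1/2}\big),\qquad n^{-1/2}+h^2\ell+\frac{\log n}{nhb}=o(\delta). \tag{3}$$

## 3. PROPERTIES

Assumptions 1–5 of Appendix A.1 and one of (I), (II) are in force throughout. The letters $c$ and $C$ denote positive constants, and $\|\cdot\|_2$ is the $L^2(P)$ norm. The first lemma replaces uniform convergence.

**Lemma 1.** *Let $r(u,v)=H(u+v)-H(u)-vK_d(u)$ and $d=\big||u|-1\big|$. For all real $u$ and $v$,*
$$|r(u,v)|\le C|v|,\qquad\text{and}\qquad |r(u,v)|\le \frac{Cv^2}{d+d^2}\quad\text{if } d>0.$$

The next two lemmas contain what we need about the preliminary estimators. For a function $m$ with a Lipschitz second derivative on $[0,1]$, put
$$B_m(x)=\sum_i\omega_i(x)\{m(T_i)-m(x)\},\qquad \mathcal D_m(x)=h^2\kappa_2\,\frac{m''f+2m'f'}{f}(x),$$
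where $\kappa_2=\frac12\int u^2K_r(u)\,du$. Write $\mathcal D=\mathcal D_g$.

**Lemma 2.** *We have $|B_m|\le Ch$ on $[0,1]$. For $x\in[h,1-h]$,*
$$\|\hat f(x)-f(x)\|_2\le C(nh)^{-1/2},\qquad \|B_m(x)-\mathcal D_m(x)\|_2\le C(h/n)^{1/2}.$$

**Lemma 3.** $\hat{\boldsymbol\beta}-\boldsymbol\beta=O_p(n^{-1/2})$.

For $t\in(0,1)$ with $g'(t)>0$, define
$$s^2(t)=\frac{\sigma^2g'(t)I(t)}{f(t)}\ \ \text{in (I)},\qquad s^2(t)=\frac{\sigma^2}{f(t)}\int K_r^2\ \ \text{in (II)},$$
where
$$I(t)=\iiint K_d\big(u+ag'(t)(v-v')\big)K_d(u)K_r(v)K_r(v')\,du\,dv\,dv'.$$
Both theorems follow from one statement about $\hat F$ at a nonrandom point.

**Lemma 4.** *Let $t\in(0,1)$ and $\gamma=g'(t)>0$. If $y_n=g(t)+o(b)$ and $c_n=O(h^2+\delta)$ are nonrandom, then*
$$Z_n:=\delta^{-1}\big[\gamma\{\hat F(y_n+c_n)-F(y_n)\}-c_n+\mathcal D(t)\big]\xrightarrow{d}\mathcal N(0,s^2(t)).$$

**Theorem 3.1.** *Suppose that Assumptions 1–5 and either (I) or (II) hold. Let $y=g(t)$, where $t\in(0,1)$ and $g'(t)>0$. Then*
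$$\sqrt{n\ell}\,\Big\{\hat g_I^{-1}(y)-g_N^{-1}(y)+\frac{\mathcal D(t)}{g'(t)}\Big\}\xrightarrow{d}\mathcal N\Big(0,\frac{s^2(t)}{g'(t)^2}\Big).$$

**Theorem 3.2.** *Suppose that Assumptions 1–5 and either (I) or (II) hold. For every $t\in(0,1)$ with $g'(t)>0$,*
$$\sqrt{n\ell}\,\{\hat g_I(t)-g_N(t)-\mathcal D(t)\}\xrightarrow{d}\mathcal N(0,s^2(t)),$$
*where $\ell=h_d$ in regime (I) and $\ell=h_r$ in regime (II).*

These are Theorems 3.1 and 3.2 of [14], where $g_N$ is written $g_n$. The second part of Theorem 3.1 is printed there with the factor $\sqrt{nh_d}$, but its proof has $\sqrt{nh_r}$, as we do.

## 4. DISCUSSION

The argument never differentiates $\hat F$, so the two extra bandwidth conditions mentioned in the Introduction do not arise. Errors need only a finite variance. The boundary bias of the Nadaraya–Watson estimator, which is of order $h$ rather than $h^2$, is absorbed by the decay in Lemma 1.

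The logarithms in (I) and (II) serve only to allow $K_d$ to jump at $\pm1$. If $K_d(\pm1)=0$, the proof of Lemma 1 gives $|r(u,v)|\le Cv^2/(1+d^2)$. In Step 1 of Appendix A.3 one then has $|r_k|\le C\Delta_k^2/(b^2+d_k^2)$, and the factor $\log n$ disappears.

We have kept to the scope of the original theorems. They do not cover cross-validated bandwidths. Nor do they cover the choice $h_d=h_r^3$ used in the computations of [14], which violates (II) when $nh_r^5=O(1)$.

## APPENDIX A

### A.1 Assumptions

**Assumption 1.** The triples $(\boldsymbol X_i,T_i,\epsilon_i)$ are i.i.d. The error $\epsilon_i$ is independent of $(\boldsymbol X_i,T_i)$, with mean zero and finite variance $\sigma^2$. Further, $\sup_xE(\|\boldsymbol X_1\|^2\mid T_1=x)<\infty$, and $\Sigma=\operatorname{cov}(\boldsymbol X_1-\boldsymbol\mu(T_1))$ is positive definite, where $\boldsymbol\mu(x)=E(\boldsymbol X_1\mid T_1=x)$.

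**Assumption 2.** The function $g$ is strictly increasing, and $g$ and $\boldsymbol\mu$ have Lipschitz second derivatives on $[0,1]$. The variable $T$ takes values in $[0,1]$, where its density $f$ is positive and has a Lipschitz derivative.

**Assumption 3.** With probability tending to one, $\hat f>0$ on $[0,1]$. Also, $\omega^*:=\sup_{x\in[0,1]}\max_i\omega_i(x)=O_p(1/(nh))$.

**Assumption 4.** $K_r$ and $K_d$ are bounded symmetric probability densities that vanish outside $[-1,1]$. The restriction of $K_d$ to $[-1,1]$ is Lipschitz.

**Assumption 5.** $h\to0$, $b\to0$, $nh^5=O(1)$ and $n=O(N)$.

These conditions are contained in Assumptions 1–6 of [14], read as follows.

* Independence of $\epsilon_i$ and $(\boldsymbol X_i,Y_i)$ is a misprint for independence of $\epsilon_i$ and $(\boldsymbol X_i,T_i)$. Kernels are understood to be bounded densities.
* No condition on $f$ is listed in [14], although the bias involves $f'/f$. We have supplied the customary one. It holds for the positive, twice continuously differentiable densities of [5].
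* Assumption 3 of [14] asks for both $\log n/(\sqrt n\,h)\to0$ and $\limsup n^2h^4<\infty$, which are incompatible. We impose neither. Of the conditions on the weights in [14] we retain only 3(ii), and only in probability.

Our Assumption 3 is automatic if $K_r\ge c$ on some interval $[-\eta,\eta]$. To see this, cut $[0,1]$ into $\lceil1/(\eta h)\rceil$ equal cells. By Chebyshev's inequality, the probability that some cell receives less than half its expected number of design points is $O(1/(nh^2))=o(1)$. Outside this event, $\inf_{[0,1]}\hat f$ is bounded away from zero.

Below, identities that use $\sum_i\omega_i(x)=1$ are understood on the event in Assumption 3.

### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The first bound holds because $K_d$ is bounded. For the second, suppose first that $|v|<d$. The segment from $u$ to $u+v$ then avoids $\pm1$. Either it lies outside $[-1,1]$, and $r=0$, or it lies inside, and then $d\le1$ and $|r|\le Cv^2$.

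Now suppose that $|v|\ge d$. If $d\le1$, then $|r|\le C|v|\le Cv^2/d$. If $d>1$, then $K_d(u)=0$ and $|r|\le1\le v^2/d^2$. ∎

*Proof of Lemma 2.* The first claim holds because $\omega_i(x)=0$ when $|T_i-x|>h$. Let $x\in[h,1-h]$ and
$$A(x)=\hat f(x)B_m(x)=\frac1{nh}\sum_iK_r\Big(\frac{x-T_i}h\Big)\{m(T_i)-m(x)\}.$$
Both $\hat f(x)$ and $A(x)$ are i.i.d. averages, with variances $O(1/(nh))$ and $O(h/n)$ respectively. By Taylor's formula and the symmetry of $K_r$, their means are $f(x)+O(h^2)$ and $f(x)\mathcal D_m(x)+O(h^3)$, uniformly in $x$. Since $nh^5=O(1)$, we get
$$\|\hat f(x)-f(x)\|_2\le C(nh)^{-1/2},\qquad \|A(x)-f(x)\mathcal D_m(x)\|_2\le C(h/n)^{1/2}.$$
The last claim follows from $|B_m|\le Ch$ and the identity
$$f\,(B_m-\mathcal D_m)=(A-f\mathcal D_m)+B_m\,(f-\hat f).\qquad ∎$$

*Proof of Lemma 3.* Matrix norms are Frobenius norms. Let $U$, $\mathbf B_\mu$ and $\mathbf B_g$ have rows $(\boldsymbol X_i-\boldsymbol\mu(T_i))^T$, $B_{\boldsymbol\mu}(T_i)^T$ and $B_g(T_i)$, and let $\boldsymbol\epsilon$ be the vector of errors. Then
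$$\tilde{\mathbf X}=U+R,\qquad \tilde{\mathbf Y}-\tilde{\mathbf X}\boldsymbol\beta=\boldsymbol\epsilon+\rho,$$
where $R=-\mathbf B_\mu-VU$ and $\rho=-\mathbf B_g-V\boldsymbol\epsilon$.

Deleting observation $i$ leaves the numerator of $B_m(T_i)$ unchanged and does not increase its denominator. We apply Lemma 2 to the other $n-1$ observations. Since $P(T_i\notin[h,1-h])=O(h)$, this gives $EB_m(T_i)^2\le C(h^3+h/n)$. Hence $\|\mathbf B_\mu\|^2+\|\mathbf B_g\|^2=O_p(nh^3+h)$.

Given the $T_i$, the mean of $\|VU\|^2+\|V\boldsymbol\epsilon\|^2$ is at most $C\|V\|^2\le Cn\omega^*=O_p(1/h)$. As $nh^6\to0$ and $nh^2\to\infty$, it follows that $\|R\|+\|\rho\|=o_p(n^{1/4})$. In particular, $\tilde{\mathbf X}^T\tilde{\mathbf X}/n\to\Sigma$ in probability. Finally,
$$\tilde{\mathbf X}^T\tilde{\mathbf X}(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\tilde{\mathbf X}^T\boldsymbol\epsilon+U^T\rho+R^T\rho .$$
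Given the $(\boldsymbol X_i,T_i)$, the first term has mean square $\sigma^2\|\tilde{\mathbf X}\|^2$. Given the $(T_i,\epsilon_i)$, the second has mean square at most $C\|\rho\|^2$. The third is bounded by $\|R\|\|\rho\|$. All three are $O_p(\sqrt n)$. ∎

### A.3 Proof of Lemma 4 and Theorem 3.1

*Proof of Lemma 4.* Put
$$u_k=\frac{y_n-g(x_k)}b,\qquad w_k=\frac{K_d(u_k)}{Nb},\qquad \Delta_k=c_n-\hat g(x_k)+g(x_k).$$
Since $g$ is strictly increasing and $\gamma>0$,
$$|g(x)-g(x')|\ge c|x-x'|\quad\text{for all }x\in[0,1]\text{ and all }x'\text{ near }t. \tag{4}$$
Thus $w_k\le C/(Nb)$, and $w_k=0$ unless $|x_k-t|\le Cb$. The function $x\mapsto K_d((y_n-g(x))/b)$ has total variation at most that of $K_d$. Comparing the sum with an integral and using $nb^2\to\infty$, we obtain
$$\sum_kw_k=\int K_d(u)\,(g^{-1})'(y_n-bu)\,du+O\Big(\frac1{Nb}\Big)=\frac1\gamma+O(b). \tag{5}$$

With $\bar{\boldsymbol X}(x)=\sum_i\omega_i(x)\boldsymbol X_i$, the definition of $\hat g$ gives
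$$\Delta_k=c_n-B_g(x_k)-\sum_i\omega_i(x_k)\epsilon_i+\bar{\boldsymbol X}(x_k)^T(\hat{\boldsymbol\beta}-\boldsymbol\beta). \tag{6}$$
Given the $T_i$, the error sum has mean square at most $\sigma^2\omega^*$, and $\bar{\boldsymbol X}(x_k)$ has mean square at most $C$ by Jensen's inequality. Lemmas 2 and 3, (3) and Markov's inequality now show that, for any nonrandom $q_k\ge0$,
$$\sum_kq_k\Delta_k^2=O_p\Big(\frac1{nh}\sum_kq_k+h^2\sum_{x_k\notin[h,1-h]}q_k\Big). \tag{7}$$

*Step 1: linearization.* With $r_k=r(u_k,\Delta_k/b)$, we have exactly
$$\hat F(y_n+c_n)-F(y_n)=\sum_kw_k\Delta_k+\frac1N\sum_kr_k .$$
Let $d_k$ be the distance from $x_k$ to the nearer of the points $g^{-1}(y_n\pm b)$, both of which tend to $t$. By (4), $\big||u_k|-1\big|\ge cd_k/b$. Lemma 1 therefore gives
$$|r_k|\le C\min\Big\{\frac{|\Delta_k|}b,\ \frac{\Delta_k^2}{b\,d_k},\ \frac{\Delta_k^2}{d_k^2}\Big\}.$$
We use these three bounds in turn on three groups of grid points, each time with (7) and $n=O(N)$.

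* The points with $d_k\le1/n$ form a proportion $O(1/n)$ of the grid. Since $|\Delta_k|\le1+\Delta_k^2$, they contribute $O_p(1/(nb))$ to $N^{-1}\sum_k|r_k|$.
* The remaining points of $[h,1-h]$ satisfy $N^{-1}\sum1/d_k=O(\log n)$. They contribute $O_p(\log n/(nhb))$.
* The points outside $[h,1-h]$ form a proportion $O(h)$ and have $d_k\ge c$. They contribute $O_p(h^3+1/n)$.

By (3), $N^{-1}\sum_kr_k=o_p(\delta)$.

*Step 2: the bias.* The function $\mathcal D/h^2$ is Lipschitz and does not depend on $n$. By (5) and Lemma 2,
$$\sum_kw_k\{c_n-B_g(x_k)\}=\frac{c_n-\mathcal D(t)}\gamma+O_p\big(b(h^2+\delta)+(h/n)^{1/2}\big).$$
The last term of (6) contributes $O_p(n^{-1/2})$ to $\sum_kw_k\Delta_k$. These errors are $o_p(\delta)$ by (3). Hence
$$Z_n=-\frac\gamma\delta\sum_i\alpha_i\epsilon_i+o_p(1),\qquad \alpha_i=\sum_kw_k\omega_i(x_k). \tag{8}$$

*Step 3: the variance.* We compare $\alpha_i$ with the i.i.d. variables
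$$\bar\alpha_i=\frac1{nhf(t)}\sum_kw_kK_r\Big(\frac{x_k-T_i}h\Big)=\sum_kw_k\omega_i(x_k)\frac{\hat f(x_k)}{f(t)} .$$
The grid points in an interval of length $2h$ carry total weight at most $C\min(1,h/b)\le Ch/\ell$. Therefore
$$\max_i\alpha_i=O_p(\delta^2),\qquad \max_i\bar\alpha_i\le C\delta^2. \tag{9}$$
By Lemma 2, $\sum_i|\alpha_i-\bar\alpha_i|\le\sum_kw_k|1-\hat f(x_k)/f(t)|=o_p(1)$. Together with (9), this shows that $\delta^{-2}\sum_i\alpha_i^2=S+o_p(1)$, where $S=\delta^{-2}\sum_i\bar\alpha_i^2$. The terms of $S$ are independent and lie in $[0,C\delta^2]$, so $\operatorname{var}S\le C\delta^2ES$. It remains to find the limit of $ES$.

Let $L(v)=\int K_r(v'+v)K_r(v')\,dv'$. This function is continuous and vanishes outside $[-2,2]$. Since $f$ is continuous at $t$,
$$ES=\frac{1+o(1)}{f(t)}\,J_n,\qquad J_n=\frac\ell h\sum_{j,k}w_jw_kL\Big(\frac{x_j-x_k}h\Big).$$
In regime (II) the argument of $L$ is $O(b/h)=o(1)$ whenever $w_jw_k\ne0$. By (5), $J_n\to\gamma^{-2}\int K_r^2$.

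In regime (I) write $x_k=t+bu$ and $x_j=x_k+hv$. The pairs $(u,v)$ that contribute lie in a fixed bounded set, on a lattice with mesh sizes $1/(Nb)\to0$ and $1/(Nh)\to0$. Uniformly on this set, $u_k=-\gamma u+o(1)$ and $u_j=-\gamma(u+av)+o(1)$. As $K_d$ is bounded, symmetric and continuous except possibly at $\pm1$, the Riemann sum converges:
$$J_n=\frac1{(Nb)(Nh)}\sum_{j,k}K_d(u_k)K_d(u_j)L(v)\ \to\ \iint K_d(\gamma u)K_d(\gamma u+a\gamma v)L(v)\,du\,dv=\frac{I(t)}\gamma .$$

In both regimes, then, $\sigma^2\gamma^2\delta^{-2}\sum_i\alpha_i^2\to s^2(t)$ in probability. By (9), also $\max_i\alpha_i/\delta\to0$ in probability.

Lindeberg's theorem states, for i.i.d. centered $\epsilon_i$ with variance $\sigma^2$, that $\sum_ia_{ni}\epsilon_i\xrightarrow{d}\mathcal N(0,\sigma^2\tau^2)$ whenever $\max_i|a_{ni}|\to0$ and $\sum_ia_{ni}^2\to\tau^2$. The $\alpha_i$ depend only on the design points, which are independent of the errors. Apply the theorem to (8) conditionally on the design, along subsequences on which the two convergences above hold almost surely. This proves the lemma. ∎

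*Proof of Theorem 3.1.* Take $y_n=g(t)$ and $c_n=0$ in Lemma 4, and divide by $\gamma$. ∎

### A.4 Proof of Theorem 3.2

*Proof.* Let $\gamma=g'(t)$ and $y_n=g_N(t)$. Observe that $F$ is the distribution function of $g(\xi)+b\zeta$, where $\xi$ is uniform on the grid and $\zeta$ is independent of $\xi$ with density $K_d$. Since $E\zeta=0$, for each fixed real $\eta$,
$$F(g(t)+\eta b)=E\,g^{-1}\big(g(t)+b(\eta-\zeta)\big)+O(1/N)=t+\frac{\eta b}\gamma+o(b).$$
Taking $\eta$ small and of either sign shows that $y_n=g(t)+o(b)$.

Fix $z\neq0$ and put $c_n=\mathcal D(t)+z\delta$. By (2) and Lemma 4,
$$\begin{aligned}
P\{\hat g_I(t)-g_N(t)-\mathcal D(t)\le z\delta\}&=P\{\hat F(y_n+c_n)\ge F(y_n)\}\\
&=P\{Z_n\ge-z\}\ \longrightarrow\ P\{\mathcal N(0,s^2(t))\le z\}.\qquad ∎
\end{aligned}$$
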